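\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\w}{\bm{w}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\av}{\bm{a}}
\newcommand{\bv}{\bm{b}}
\newcommand{\e}{\bm{e}}
\newcommand{\HH}{\bm{H}}
\newcommand{\J}{\bm{J}}
\newcommand{\I}{\bm{I}}
\newcommand{\PP}{\bm{P}}
\newcommand{\dom}{\mathcal{C}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Cl}{\mathrm{Cl}}
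\DeclareMathOperator{\Spin}{Spin}
\DeclareMathOperator{\Exp}{Exp}

\title{Realizing $p$-Norm Updates by Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amid and Warmuth showed that continuous mirror descent with the potential $\|\w\|_p^p$ is gradient descent on other parameters. Every increasing function of $\|\w\|_p$ prefers the same minimum-norm solutions, and one of them, $\frac12\|\w\|_p^2$, gives the classical $p$-norm algorithm. We ask which of these potentials can be reparameterized. We allow any number of parameters and impose the reparameterization condition only on a set that small gradient steps do not leave. In dimension $d\ge3$, the potential must be a power $\|\w\|_p^\sigma$ for which $(p+p^*)/(\sigma+\sigma^*)$ is the square of an integer $m$, where the star denotes the conjugate exponent. Conversely, every such power is realized by backpropagation on a balanced product of $m$ factors in a Clifford algebra. In particular, the $p$-norm algorithm is realizable exactly for $p=2,\ 8\pm4\sqrt3,\ 18\pm12\sqrt2,\dots$\,. At least $m(d-2)+2$ parameters are necessary. When $m$ is a power of two, the condition can be met on an open set of parameters. We leave open whether this is possible for every $m$.
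\end{abstract}

\section{Introduction}
A strictly convex potential $F$ on $\dom\subseteq\RR^d$, with link function $f=\nabla F$, defines a \emph{continuous-time mirror descent} (CMD) update for each loss $L$. Alternatively, one can write the weights as $\w=q(\uu)$ with $\uu\in\RR^k$ and run gradient descent (GD) on $\uu$:
\begin{align*}
\tfrac{\dd}{\dd t}f(\w(t))&=-\eta\,\nabla L(\w(t))\,, &&\text{(CMD)}\\
\tfrac{\dd}{\dd t}\uu(t)&=-\eta\,\J_q(\uu(t))^\top\nabla L\big(q(\uu(t))\big)\,. &&\text{(GD)}
\end{align*}
\citet[Theorem~2]{aw} proved that the two updates produce the same weights when
\begin{equation}\label{eq:cond}
\J_q(\uu)\,\J_q(\uu)^\top=\HH_F^{-1}\big(q(\uu)\big)\,.
\end{equation}
Their main application is the family of \emph{tempered} updates, which lead from GD to the unnormalized exponentiated gradient update. For a temperature $\tau<1$, the tempered potential is a multiple of $\|\w\|_p^p$ with $p=2-\tau$, up to affine terms. It satisfies \eqref{eq:cond} with $k=d$ and an element-wise power $q$.

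An older route from GD to multiplicative updates is the \emph{$p$-norm algorithm} \citep{gls,gentile}, whose potential is $\frac12\|\w\|_p^2$. This potential has the same level sets as $\|\w\|_p^p$, and so does every increasing function of $\|\w\|_p$. All of them select the same point when minimized over the solutions of a linear system. However, they couple the coordinates, so an element-wise $q$ no longer suffices. Condition \eqref{eq:cond} leaves room for this, since $q$ may be any network and $k$ may exceed $d$. This raises the question of the present paper: \emph{which functions of the $p$-norm can be reparameterized as GD, and do extra parameters help?}

One can require \eqref{eq:cond} on an open set of parameters. Since the initialization is ours to choose, we also allow smaller sets, provided that gradient steps stay in them without any projection. We call such a reparameterization a \emph{realization} (Definition~\ref{def:real}).

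\paragraph{Contributions}
We determine all realizable functions of the $p$-norm for $1<p<\infty$ and $d\ge3$.
\begin{itemize}[leftmargin=4mm]
\item We give an obstruction that applies to every potential and every $k$: squared lengths of Jacobi fields of the metric $\HH_F$ must be rational functions of time.
\item We show that a realizable function of $\|\w\|_p$ is a power $\|\w\|_p^\sigma$ with $p+p^*=m^2(\sigma+\sigma^*)$ for an integer $m$, and that it needs $k\ge m(d-2)+2$ parameters.
\item We realize every such power with an explicit network of degree $m$. For $m\ge2$, these updates can therefore be reparameterized with extra parameters, and cannot be without them.
\item We obtain \eqref{eq:cond} on an open set when $m=2^j$, and for $d=3$ also when $m=3\cdot2^j$. Hence, also under the open-set requirement, the admissible exponents of the $p$-norm algorithm form an infinite discrete subset of $(1,\infty)$.
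\end{itemize}
We do not settle the open-set question for the remaining $m$. Our bounds on $k$ are both linear in $m$, but the upper bound is exponential in $d$.

\paragraph{Previous work}
The squaring reparameterization of the exponentiated gradient (EG) family appears in \citet{akin} and \citet{winnow}, and \citet{ghai} derive regret bounds from \eqref{eq:cond} for injective $q$. The closest result is due to \citet{li}, who use Nash's embedding theorem to write every CMD update as a gradient flow on a submanifold of some $\RR^k$. A finite gradient step generally leaves that submanifold, so their theorem does not decide our question (see Example~\ref{ex:limits}). Functions of the Euclidean norm arise from linear networks and weight normalization after a state-dependent change of time \citep{azulay,vega}, which we do not allow. For $k=d$, \citet{bhaya} study reparameterized GD as a geodesic method. Balanced initializations of deep linear networks are preserved by gradient flow \citep{ach}, and also by finite steps when the layers remain simultaneously diagonal \citep{kimlee}. Our layers do not commute, and finite steps still preserve their balance.

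We borrow several ideas from geometry. Lifting Jacobi fields through a Riemannian submersion is a standard technique \citep{oneill,gw}. The polar form of a homogeneous Hessian metric, and the constant curvature associated with sums of powers, are discussed by \citet{totaro}. Our case $m=2$ rests on the quadratic maps of Clifford systems \citep{fkm}, which generalize the Hopf maps. \citet{radeschi} showed that they give quotients of spheres with constant curvature $4$ and, following Lytchak, composed them with further quotients.

\paragraph{Notation}
We write $\J_q$ for a Jacobian, $\HH_F$ for a Hessian, and $\z^{\odot a}$ for an element-wise power. A norm without subscript is Euclidean, and smooth means $C^\infty$. The conjugate of $p>1$ is $p^*=p/(p-1)$, so that $pp^*=p+p^*\ge4$. We regard $\HH_F$ as a Riemannian metric and denote its exponential map by $\Exp$.

\section{Reparameterization without Projections}
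Let $\HH$ be a smooth Riemannian metric on an open set $\dom\subseteq\RR^d$, for instance $\HH=\HH_F$. Let $q:\Omega\to\dom$ be smooth, with $\Omega\subseteq\RR^k$ open. A GD step on $L\circ q$ has the form
\[
T(\uu,\av)=\uu+\J_q(\uu)^\top\av\,,\qquad\text{where }\av=-\eta\,\nabla L(q(\uu))\,.
\]
As the loss varies, $\av$ can point in any direction.

\begin{definition}\label{def:real}
A nonempty set $\UU\subseteq\Omega$ is \emph{step-closed} if for each $\uu_0\in\UU$ there is an $\varepsilon>0$ such that $T(\uu,\av)\in\UU$ whenever $\uu\in\UU$, $\|\uu-\uu_0\|<\varepsilon$ and $\|\av\|<\varepsilon$. The pair $(q,\UU)$ is a \emph{local realization} of $\HH$ if $\UU$ is step-closed and $\J_q\J_q^\top=\HH^{-1}\circ q$ on $\UU$. It is a \emph{realization} if in addition $q(\UU)=\dom$, and it is \emph{open} if $\UU$ is open. A realization of $F$ is a realization of $\HH_F$.
\end{definition}

Open sets are step-closed. So is the set of all iterates in $\Omega$ that can be reached from one initialization by steps with $\|\av\|$ below a fixed threshold. Thus a local realization exists as soon as \eqref{eq:cond} holds wherever GD with a small learning rate can go. The definition does not depend on the coordinates used on $\dom$. It also restricts to open subsets $O\subseteq\dom$ that meet $q(\UU)$, by replacing $\UU$ with $\UU\cap q^{-1}(O)$.

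We assumed no regularity of $\UU$, and the first lemma supplies it. Recall that a submersion is \emph{Riemannian} if its differential is isometric on the \emph{horizontal} space, the orthogonal complement of its kernel. A geodesic that is horizontal at one point stays horizontal and projects to a geodesic \citep{oneill}.

\begin{lemma}\label{lem:manifold}
If $(q,\UU)$ is a local realization, then $\UU$ contains a step-closed embedded submanifold $M$. The map $q:M\to(\dom,\HH)$ is a Riemannian submersion, and for $\uu\in M$ and small $t$,
\begin{equation}\label{eq:exp}
q\big(\uu+t\,\J_q(\uu)^\top\av\big)=\Exp_{q(\uu)}\big(t\,\HH^{-1}(q(\uu))\,\av\big)\,.
\end{equation}
\end{lemma}
\begin{proof}
Among the nonempty embedded submanifolds contained in $\UU$, including single points, let $M$ have the largest dimension. Fix $\uu_0\in M$. Near $(\uu_0,\bm0)$, the map $T$ sends $M\times\RR^d$ into $\UU$. Its rank there is at least $\dim M$, because $T(\cdot,\bm0)$ is the identity. The rank cannot be larger, since $T$ would then embed a disc of larger dimension in $\UU$. By the constant rank theorem, the image of a small neighborhood of $(\uu_0,\bm0)$ is an embedded submanifold $M'$ of dimension $\dim M$. It contains an open neighborhood of $\uu_0$ in $M$, which is also open in $M'$ because the dimensions agree. By continuity, $T(\uu,\av)\in M$ for all $(\uu,\av)\in M\times\RR^d$ near $(\uu_0,\bm0)$.

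It follows that the range of $\J_q^\top$ is tangent to $M$. This range is the orthogonal complement of $\ker\J_q$, so it is the horizontal space. The differential sends $\J_q^\top\av$ to $\HH^{-1}\av$, and both have squared length $\av^\top\HH^{-1}\av$ in their respective metrics. Hence $q|_M$ is a Riemannian submersion. The line in \eqref{eq:exp} lies in $M$ for small $t$, so it is a geodesic of $M$. It starts horizontally, which proves \eqref{eq:exp}.
\end{proof}

Thus continuous GD is tangent to $M$ and reproduces CMD while it remains there. A small finite GD step is exactly a geodesic step for $\HH$, which in general differs from a discrete mirror descent step. Families of straight lines have variation fields that are affine in $t$, and this gives our obstruction.

\begin{lemma}\label{lem:rational}
Let $M\subseteq\RR^k$ be as in Lemma~\ref{lem:manifold}, and let $\gamma$ be a geodesic of $\HH$ with $\gamma(0)\in q(M)$. There is a nonzero polynomial $D$ of degree at most $2(k-d)$ such that, for any Jacobi fields $Y_1,\dots,Y_l$ along $\gamma$,
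\[
D(t)\,\det\big[\langle Y_i(t),Y_j(t)\rangle_{\HH}\big]_{i,j=1}^l
\]
is a polynomial near $t=0$. In particular, the squared length of each Jacobi field is rational near $t=0$.
\end{lemma}
\begin{proof}
Fix $\uu_0\in M$ with $q(\uu_0)=\gamma(0)$. Each Jacobi field can be written as $Y(t)=\partial_\varepsilon\Exp_{\w(\varepsilon)}(t\vv(\varepsilon))|_{\varepsilon=0}$ for a curve $(\w(\varepsilon),\vv(\varepsilon))$ through $(\gamma(0),\dot\gamma(0))$. Lift $\w(\varepsilon)$ to a curve $\uu(\varepsilon)$ in $M$ with $\uu(0)=\uu_0$, and put
\[
\bm c(\varepsilon,t)=\uu(\varepsilon)+t\,\J_q(\uu(\varepsilon))^\top\HH(\w(\varepsilon))\,\vv(\varepsilon)\,,\qquad
\widetilde Y(t)=\partial_\varepsilon\bm c(0,t)\,.
\]
The line $\bm c(0,\cdot)$ does not depend on $Y$. The field $\widetilde Y$ is affine in $t$ and tangent to $M$, and $\J_q\widetilde Y=Y$ by \eqref{eq:exp}.

Now keep $(\w,\vv)$ constant and let $\uu(\varepsilon)$ move in the fiber of $q|_M$, with initial velocity running through a basis of its tangent space. This yields affine fields $V_1,\dots,V_N$, where $N=\dim M-d\le k-d$. They are tangent to $M$, lie in $\ker\J_q$, and are independent for small $t$. Hence they span the tangent space of the fiber at $\bm c(0,t)$. Let $D$ be their Gram determinant, with $D=1$ if $N=0$.

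The Gram determinant of $V_1,\dots,V_N,\widetilde Y_1,\dots,\widetilde Y_l$ is a polynomial. It equals $D$ times the Gram determinant of the horizontal parts of the $\widetilde Y_i$, and these parts have the same inner products as the $Y_i$.
\end{proof}

\begin{example}[Reduced EG]
\citet{aw} reparameterize EG on the simplex for two weights and ask about $d\ge3$ weights. The map $\w\mapsto2\w^{\odot1/2}$ identifies the simplex, with the Hessian metric of the negative entropy, with part of a sphere of radius $2$ and dimension $d-1\ge2$. Every unit-speed geodesic there has a Jacobi field of squared length $\sin^2(t/2)$, which is not rational. So for no finite $k$ can \eqref{eq:cond} hold on a step-closed set.
\end{example}

\section{Updates Based on the $p$-Norm}
Fix $1<p<\infty$ and a smooth function $\phi$ on $(0,\infty)$ with $\phi'>0$ and $\phi''>0$. We consider
\[
F(\w)=\phi(\|\w\|_p)\qquad\text{on }\dom=\RR^d_{>0}\,.
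\]
The other open orthants differ only by signs. Our main result is the following classification.

\begin{theorem}\label{thm:main}
Let $d\ge3$. The potential $F$ has a realization if and only if, up to an additive constant,
\begin{equation}\label{eq:main}
F(\w)=\frac c\sigma\,\|\w\|_p^\sigma\qquad\text{with}\qquad p+p^*=m^2\,(\sigma+\sigma^*)\,,
\end{equation}
where $c>0$, $\sigma>1$, and $m$ is a positive integer. In that case the smallest possible number $k$ of parameters satisfies
\[
m(d-2)+2\;\le\;k\;\le\;\lfloor m/2\rfloor\,2^{d-1}+(m\bmod2)\,d\,.
\]
For potentials of the form $\frac c\sigma\|\w\|_p^\sigma$, the integrality of $m$ and the lower bound on $k$ are necessary even for a local realization.
\end{theorem}

\begin{corollary}\label{cor:pnorm}
For $d\ge3$, the potential $\frac12\|\w\|_p^2$ of the $p$-norm algorithm has a realization if and only if $p=2m\big(m\pm\sqrt{m^2-1}\big)$ for a positive integer $m$. For all other $p$ it has no local realization.
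\end{corollary}

The corollary is the case $\sigma=2$, where \eqref{eq:main} reads $p^2=4m^2(p-1)$. We prove necessity and the lower bound in this section, and construct the realizations in Section~\ref{sec:networks}.

\subsection{Polar Form of the Metric}
Put $\rho=\|\w\|_p$ and $\z=(\w/\rho)^{\odot p/2}$, so that $\|\z\|=1$. Then
\[
\w=\rho\,\z^{\odot2/p}\,,\qquad f(\w)=\phi'(\rho)\,\z^{\odot2/p^*}\,.
\]
The metric $\HH_F$ is the quadratic form $\sum_i\dd w_i\,\dd f_i$. Since $2/p+2/p^*=2$ and $\sum_iz_i\,\dd z_i=0$, it equals
\[
\sum_iz_i^2\Big(\dd\rho+\frac{2\rho}{p}\frac{\dd z_i}{z_i}\Big)\Big(\phi''\,\dd\rho+\frac{2\phi'}{p^*}\frac{\dd z_i}{z_i}\Big)
=\phi''\,\dd\rho^2+\frac{4\rho\,\phi'}{pp^*}\,\|\dd\z\|^2\,.
\]
With $\dd r=\sqrt{\phi''}\,\dd\rho$ and $h=2\sqrt{\rho\phi'/(pp^*)}$, this becomes
\begin{equation}\label{eq:warp}
\dd r^2+h(r)^2\,\|\dd\z\|^2\,.
\end{equation}
So the metric is invariant under small rotations of $\z$, although the $p$-norm has no such symmetry in $\w$. In terms of the local exponent $\sigma(\rho)=1+\rho\phi''(\rho)/\phi'(\rho)>1$, we have
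\begin{equation}\label{eq:slope}
h'(r)=\frac{\phi'+\rho\phi''}{\sqrt{pp^*\rho\,\phi'\phi''}}=\sqrt{\frac{\sigma(\rho)\,\sigma(\rho)^*}{pp^*}}\;>0\,.
\end{equation}

\subsection{The Integrality Condition}
We need one fact about integrals of algebraic functions, which is proved in Appendix~\ref{app:ode}.

\begin{lemma}\label{lem:ode}
Let $R$ be a nonconstant rational function that does not vanish at infinity and has only simple zeros in $\CC$. Let $r(t)$ solve $\dot r=\sqrt{R(r)}>0$ near $t=0$. If $R(r(t))$ agrees near $t=0$ with a rational function of $t$ whose value at infinity is $1$, then $R(r)=1+c_0/(r-r_0)^2$ for some $c_0,r_0\in\CC$.
\end{lemma}

\begin{proposition}\label{prop:cone}
Let $d\ge3$ and let $h$ be smooth on an open interval $I$, with $h>0$ and $h'>0$. Suppose that the metric \eqref{eq:warp}, on an open subset of $I\times S^{d-1}$, has a local realization with $k$ parameters. Then there is a positive integer $m$ such that $h'=1/m$ on a subinterval of $I$ and $k\ge m(d-2)+2$.
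\end{proposition}
\begin{proof}
Take $M$ from Lemma~\ref{lem:manifold} and a point $(r_1,\bv_1)\in q(M)$. Extend $\bv_1$ to an orthonormal basis $\bv_1,\dots,\bv_d$. The surface $\z=\cos\theta\,\bv_1+\sin\theta\,\bv_2$ is totally geodesic and has metric $\dd r^2+h^2\dd\theta^2$. We use geodesics in this surface that start at $(r,\theta)=(r_1,0)$.

\emph{Step 1: Rational functions along a geodesic.}
Let $j\ge3$ and $\bv\in\operatorname{span}(\bv_1,\bv_2)$. Rotating such a geodesic by $\exp\big(\varepsilon(\bv_j\bv^\top-\bv\bv_j^\top)\big)$ gives a Jacobi field
\[
Y_{j,\bv}=\big(0,\,(\bv^\top\z)\,\bv_j\big)\,,\qquad\|Y_{j,\bv}\|_{\HH}^2=h^2\,(\bv^\top\z)^2\,.
\]
Take $\bv=\bv_1$, $\bv_2$ and $\bv_1+\bv_2$. By Lemma~\ref{lem:rational}, the functions $h^2\cos^2\theta$, $h^2\sin^2\theta$ and $h^2\sin\theta\cos\theta$ are rational in $t$. Therefore
\begin{equation}\label{eq:two}
h(r(t))^2\quad\text{and}\quad e^{2i\theta(t)}\quad\text{are rational functions of $t$ near $t=0$.}
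\end{equation}

\emph{Step 2: The function $h$ is affine near $r_1$.}
For $0\le\ell<h(r_1)$, the outward unit-speed geodesic with angular momentum $\ell$ satisfies
\[
\dot\theta=\ell/h(r)^2\,,\qquad\dot r=\sqrt{R(r)}\,,\qquad\text{where }R=1-\ell^2/h^2\,.
\]
For $\ell=0$ we have $r=r_1+t$. So by \eqref{eq:two}, $h^2$ agrees near $r_1$ with a rational function of $r$, which is nonconstant because $h'>0$. Now choose $\ell\in(0,h(r_1))$ such that $\ell^2$ is neither a critical value of this rational function nor its value at infinity. This excludes finitely many $\ell$. The rational function $R$ then has only simple zeros and does not vanish at infinity.

Along this geodesic, $2i\ell/h^2$ is the logarithmic derivative of the rational function $e^{2i\theta}$. It therefore vanishes at $t=\infty$, so $R(r(t))$ is rational with value $1$ at infinity. Lemma~\ref{lem:ode} shows that $h^2$ is a constant multiple of $(r-r_0)^2$ near $r_1$. Since $h$ is real and increasing, after a shift of $r$ we have $h=r/m$ near $r_1$ for a real number $m>0$.

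\emph{Step 3: Integrality and the number of parameters.}
Now $(r,\theta/m)$ are Euclidean polar coordinates on the surface, so $re^{i\theta/m}=r_1(1+it)$ is a geodesic. Along it,
\[
e^{2i\theta}=\Big(\frac{1+it}{1-it}\Big)^m\,.
\]
The logarithmic derivative of this function has residue $m$ at $t=i$. By \eqref{eq:two}, $m$ is an integer. The $d-2$ fields $Y_{j,\bv_2}$ are mutually orthogonal, and each has squared length
\[
h^2\sin^2\theta=\frac{r_1^2}{m^2}\,\frac{S(t)^2}{(1+t^2)^{m-1}}\,,\qquad S(t)=\frac{(1+it)^m-(1-it)^m}{2i}\,.
\]
As $S(\pm i)\ne0$, their Gram determinant has denominator $(1+t^2)^{(m-1)(d-2)}$ in lowest terms. This denominator divides the polynomial $D$ of Lemma~\ref{lem:rational}. Hence $(m-1)(d-2)\le k-d$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
A realization restricts to the part of $\dom$ where $r$ lies in any given open interval. By Proposition~\ref{prop:cone}, on a dense set of radii $h'$ takes values in the finite set $\{1/m:\ m\in\mathbb{Z}_{>0},\ m(d-2)+2\le k\}$. Since $h'$ is continuous, it equals one such $1/m$ everywhere. By \eqref{eq:slope}, $\sigma(\rho)\sigma(\rho)^*=pp^*/m^2$. This equation has at most two solutions, so the continuous function $\sigma(\rho)$ is a constant $\sigma$. Hence $\phi'(\rho)=c\rho^{\sigma-1}$, which gives \eqref{eq:main}. If $F$ is a power to begin with, then $h'$ is constant by \eqref{eq:slope}, and Proposition~\ref{prop:cone} applies directly to any local realization.
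\end{proof}

\begin{example}[Two cases without an integrality condition]\label{ex:limits}
For the $p$-norm algorithm, $r=\rho$ and $h=r/m$ with the real number $m=\sqrt{pp^*}/2\ge1$. If $d=2$, then $re^{i\theta/m}$ is a Euclidean chart, so every $p$ has an open realization with $k=2$. For any $d$, the map $(r,\z)\mapsto\big(r\z/m,\ r\sqrt{1-m^{-2}}\big)$ is an isometry onto part of a cone in $\RR^{d+1}$. Gradient flow constrained to this cone reproduces the update for every $p$, as in \citet{li}. The integer appears when finite steps have to stay in the parameter set.
\end{example}

\section{Clifford Networks}\label{sec:networks}
Let $F$ be as in \eqref{eq:main}. We may take $r^2=4c\rho^\sigma/(\sigma\sigma^*)$, and then $h=r/m$. Introduce the coordinates $\y=r^m\z\in\RR^d_{>0}$, from which the weights are recovered by the fixed output map
\begin{equation}\label{eq:out}
\w=\Psi(\y)=\Big(\frac{\sigma\sigma^*}{4c}\,\|\y\|^{2/m}\Big)^{1/\sigma}\Big(\frac{\y}{\|\y\|}\Big)^{\odot2/p}.
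\end{equation}
Since $\|\dd\y\|^2=m^2r^{2m-2}\big(\dd r^2+h^2\|\dd\z\|^2\big)$, the inverse metric in these coordinates is $m^2\|\y\|^{2-2/m}\I$. It therefore suffices to find a smooth map $Q$ such that
\begin{equation}\label{eq:degree}
\|Q(\uu)\|=\|\uu\|^m\,,\qquad\J_Q(\uu)\J_Q(\uu)^\top=m^2\,\|\uu\|^{2m-2}\,\I
\end{equation}
on a set that is step-closed for $Q$ and whose image contains $\RR^d_{>0}$. Restricting to $Q^{-1}(\RR^d_{>0})$ then gives the realization $q=\Psi\circ Q$.

\subsection{Balanced Products}
We recall the standard facts that we use about Clifford algebras \citep{lm}. Let $\Cl$ be the real associative algebra generated by the basis vectors $\e_1,\dots,\e_d$ of $\RR^d$, with $\e_i^2=1$ and $\e_i\e_j=-\e_j\e_i$ for $i\ne j$. Declare its $2^d$ ordered monomials to be orthonormal. The even monomials span a subalgebra $\Cl^0$ of dimension $2^{d-1}$. The linear map $x\mapsto x^\dagger$ that reverses products is an isometry, and the adjoint of left or right multiplication by $x$ is the corresponding multiplication by $x^\dagger$. In particular, multiplication by a unit vector is an isometry. The products of an even number of unit vectors form the compact group $\Spin(d)\subset\Cl^0$. For $g\in\Spin(d)$ we have $g^\dagger=g^{-1}$, and the maps $\vv\mapsto g\vv g^\dagger$ are exactly the rotations of $\RR^d$.

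Let $n=\lfloor m/2\rfloor$. For odd $m$, the parameters are $\uu=(x_1,\dots,x_n,\vv)\in(\Cl^0)^n\times\RR^d$. For even $m$, they are $\uu=(x_1,\dots,x_n)$, and $\vv=\e_1$ is frozen. With $\Pi$ the orthogonal projection of $\Cl$ onto $\RR^d$, the network is the polynomial of degree $m$
\begin{equation}\label{eq:net}
Q(\uu)=2^{-n}m^{m/2}\;\Pi\big(x_1\cdots x_n\,\vv\,x_n^\dagger\cdots x_1^\dagger\big)\,.
\end{equation}
We call $\uu$ \emph{balanced} if there is a $\beta>0$ such that $x_i\in\sqrt2\,\beta\Spin(d)$ for all $i$ and, for odd $m$, also $\|\vv\|=\beta$. The balanced parameters form a closed submanifold $\BB$ of $\RR^k\setminus\{\bm0\}$.

\begin{proposition}\label{prop:net}
The network \eqref{eq:net} satisfies \eqref{eq:degree} on $\BB$ and maps $\BB$ onto $\RR^d\setminus\{\bm0\}$. For every $\uu\in\BB$ and every $\av\in\RR^d$, the point $\uu+\J_Q(\uu)^\top\av$ is either balanced or zero.
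\end{proposition}
\begin{proof}
Write $x_i=\sqrt2\beta g_i$, and note that $\|\uu\|^2=m\beta^2$ for both parities of $m$. Define a forward and a backward pass by
\[
\z_n=\vv/\|\vv\|\,,\quad\z_{i-1}=g_i\z_ig_i^\dagger\,,\qquad\text{and}\qquad\av_0=\av\,,\quad\av_i=g_i^\dagger\av_{i-1}g_i\,.
\]
Then $Q(\uu)=m^{m/2}\beta^m\z_0=\|\uu\|^m\z_0$. Every unit vector occurs as $\z_0$. This proves the first identity in \eqref{eq:degree} and the claim about the image.

Put $\lambda=\|\uu\|^m/\beta^2=m\|\uu\|^{m-2}$. If we replace $x_i$ by a variable $x\in\Cl^0$ and hold the other blocks fixed, then $\av^\top Q$ becomes $\frac\lambda2\langle\av_{i-1},x\z_ix^\dagger\rangle$. Its derivative at $x_i$ in the direction $\delta$ is
\[
\tfrac\lambda2\big\langle\av_{i-1},\,\delta\z_ix_i^\dagger+x_i\z_i\delta^\dagger\big\rangle
=\lambda\big\langle\av_{i-1},\,\delta\z_ix_i^\dagger\big\rangle
=\lambda\big\langle\av_{i-1}x_i\z_i,\,\delta\big\rangle\,.
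\]
Since $\av_{i-1}x_i=x_i\av_i$, and since $Q$ is linear in $\vv$, the blocks of $\J_Q^\top\av$ are
\[
\nabla_{x_i}(\av^\top Q)=\lambda\,x_i\av_i\z_i\,,\qquad\nabla_{\vv}(\av^\top Q)=\lambda\beta\,\av_n\quad(m\text{ odd})\,.
\]
The norm of each block is $\lambda\|\av\|$ times the norm of the corresponding block of $\uu$. Hence $\|\J_Q^\top\av\|=m\|\uu\|^{m-1}\|\av\|$ for all $\av$, which is the second identity in \eqref{eq:degree}.

Finally, using $\z_i^2=1$, the step replaces
\[
x_i\ \text{ by }\ x_i\,(\z_i+\lambda\av_i)\,\z_i\,,\qquad\text{and, for odd $m$,}\quad\vv\ \text{ by }\ \beta\,(\z_n+\lambda\av_n)\,.
\]
The vectors $\z_i+\lambda\av_i$ are rotations of one another, so they have a common norm $\kappa$. If $\kappa=0$, the new point is zero. Otherwise $(\z_i+\lambda\av_i)\z_i\in\kappa\Spin(d)$, and the new point is balanced with $\beta$ replaced by $\kappa\beta$.
\end{proof}

In particular, $\BB$ is step-closed. Counting the parameters of \eqref{eq:net} completes the proof of Theorem~\ref{thm:main}. Moreover, $Q:\BB\to\RR^d\setminus\{\bm0\}$ is proper. So continuous GD from a balanced initialization follows the CMD trajectory for as long as that trajectory stays in the orthant.

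\begin{example}[Tempered updates and their conjugates]
For $m=1$ we have $Q(\uu)=\uu$ and $\sigma\in\{p,p^*\}$. With $\sigma=p=2-\tau$ and $c=1/(p-1)$, the map \eqref{eq:out} is $\w=(p/2)^{2/p}\uu^{\odot2/p}$, the reparameterization of \citet{aw}. The choice $\sigma=p^*$ shows that $\|\w\|_p^{p^*}$ also needs no extra parameters. Since $\sigma+\sigma^*\ge4$, each $p$ admits only finitely many powers, one conjugate pair for each $m\le\sqrt{pp^*}/2$.
\end{example}

\begin{example}[The Hopf map]
For $d=3$, the algebra $\Cl^0$ is the algebra of quaternions. With $m=2$, the network is the Hopf map
\[
Q(\uu)=\big(u_1^2+u_2^2-u_3^2-u_4^2,\ \ 2(u_1u_4+u_2u_3),\ \ 2(u_2u_4-u_1u_3)\big)^\top,
\]
and every nonzero $\uu\in\RR^4$ is balanced. Thus for $p=8-4\sqrt3\approx1.072$, continuous GD on
\[
\w=\|\uu\|\,\big(Q(\uu)/\|\uu\|^2\big)^{\odot2/p}
\]
is the continuous $p$-norm algorithm. Three parameters do not suffice for this $p$, and no finite number suffices for $p=1.07$.
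\end{example}

\subsection{Open Sets of Parameters}
The balanced set usually has positive codimension. The next theorem removes this restriction for infinitely many $m$ (proof in Appendix~\ref{app:open}).

\begin{theorem}\label{thm:open}
Let $d\ge3$ and let $F$ be as in \eqref{eq:main}. Then $F$ has an open realization if $m=2^j$, and also if $d=3$ and $m=3\cdot2^j$, for any integer $j\ge0$. For $m=2$ and $d\in\{3,5,9\}$, there is an open realization with $k=2d-2$, which matches the lower bound of Theorem~\ref{thm:main}.
\end{theorem}

Together with Corollary~\ref{cor:pnorm}, this shows that for each $d\ge3$ the exponents for which the $p$-norm algorithm satisfies \eqref{eq:cond} on some open set form an infinite discrete subset of $(1,\infty)$.

\medskip\noindent\textbf{Open problem}\; For which other pairs $(m,d)$ is there an open realization? The first cases we cannot decide are $(3,4)$ and $(5,3)$.

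\section{Conclusion and Future Work}
We classified the functions of the $p$-norm whose mirror descent update can be realized by GD without projections. They are the powers in \eqref{eq:main}, and the integer $m$ is the degree of a network that realizes them. The tempered updates belong to the case $m=1$, and every larger $m$ requires extra parameters. Besides the open problem above, the following questions remain.
\begin{itemize}[leftmargin=4mm]
\item For $m\ge2$, must the number of parameters grow exponentially with $d$? Our lower bound uses only one geodesic at a time.
\item A GD step on a balanced network is a geodesic step for $\HH_F$. Does the resulting discrete algorithm, extended across orthants, have the regret bounds of the $p$-norm algorithm?
\item Lemma~\ref{lem:rational} applies to every potential. Which other norms have a realizable power?
\end{itemize}

\section*{Broader Impact}
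This work is mathematical. It describes which learning rules a change of parameters can reproduce, and we foresee no direct societal consequences.

\appendix
\section{Proof of Lemma~\ref{lem:ode}}\label{app:ode}
Let $t(r)$ be the inverse of $r(t)$. It is analytic near $r(0)$ and satisfies $t'=1/\sqrt R$. We work in the field of meromorphic germs at $r(0)$. The subfield $K=\CC(r,\sqrt R)$ is closed under differentiation. It has degree two over $\CC(r)$, because $R$ has a zero in $\CC$ and this zero is simple.

By assumption, $R(r)=B(t(r))$ for a rational function $B$ with $B(\infty)=1$. Since $R$ is nonconstant, this equation shows that $t$ is algebraic over $K$. A classical argument of Abel \citep[see][]{ritt} now gives $t\in K$. Indeed, let $t^N+c_1t^{N-1}+\dots+c_N=0$ be the minimal equation of $t$ over $K$. Differentiation gives an equation of lower degree with coefficients in $K$, all of which must vanish. In particular $Nt'+c_1'=0$, so $t+c_1/N$ is constant.

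Write $t=t_0+A\sqrt R$ with $t_0,A\in\CC(r)$. Comparing the derivative with $t'=\sqrt R/R$ shows that $t_0$ is constant and
\begin{equation}\label{eq:A}
A'R+\tfrac12AR'=1\,.
\end{equation}
Suppose that $A$ has order $a\le-1$ at a point of $\CC$. The order of $R$ there is some $b\le1$. As $a+b/2\ne0$, the left side of \eqref{eq:A} has order $a+b-1<0$, which is impossible. Hence $A$ is a nonzero polynomial.

Now let $a\ge0$ be the degree of $A$, and let $R$ grow like $r^b$ at infinity, where $b\ge0$ by assumption. If $a=b=0$, the left side of \eqref{eq:A} tends to zero, which is again impossible. Otherwise it grows like $r^{a+b-1}$, so $a+b=1$.

If $a=0$, the identity $(t-t_0)^2=A^2R$ makes $B$ a quadratic polynomial, contrary to $B(\infty)=1$. So $A=\mu(r-r_0)$ with $\mu\ne0$. Equation \eqref{eq:A} says that $(A^2R)'=2A$, and therefore
\[
(t-t_0)^2=A^2R=\mu(r-r_0)^2+c_0
\]
for a constant $c_0$. It follows that
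\[
R(r)=\frac1\mu+\frac{c_0}{\mu^2(r-r_0)^2}\,,\qquad B(t)=\frac{(t-t_0)^2}{\mu\big((t-t_0)^2-c_0\big)}\,.
\]
Finally, $B(\infty)=1$ forces $\mu=1$. \qed

\section{Proof of Theorem~\ref{thm:open}}\label{app:open}
Let $\RR^d_\uparrow$ be the open half-space in which the last coordinate is positive. By an \emph{$m$-map} we mean a smooth map from an open subset of some $\RR^k_\uparrow$ onto some $\RR^d_\uparrow$ that satisfies \eqref{eq:degree} everywhere. Since $\RR^d_{>0}\subset\RR^d_\uparrow$, an $m$-map gives an open realization.

Suppose that $Q_1$ is an $m_1$-map onto the half-space containing the domain of an $m_2$-map $Q_2$. Then $Q=Q_2\circ Q_1$, on the open set where it is defined, is an $m_1m_2$-map. Indeed, it is onto, $\|Q(\uu)\|=\|\uu\|^{m_1m_2}$, and
\[
\J_Q\J_Q^\top=m_1^2\|\uu\|^{2m_1-2}\cdot m_2^2\|\uu\|^{m_1(2m_2-2)}\,\I=(m_1m_2)^2\|\uu\|^{2m_1m_2-2}\,\I\,.
\]
The identity is a $1$-map. So it suffices to construct a $2$-map onto $\RR^d_\uparrow$ for every $d\ge3$, with $k=2d-2$ when $d\in\{3,5,9\}$, and a $3$-map onto $\RR^3_\uparrow$.

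\paragraph{Degree two}
This is the hemisphere quotient of \citet{radeschi}, which we verify directly. Let $\PP_1,\dots,\PP_d$ be symmetric $k\times k$ matrices with $\PP_i\PP_j+\PP_j\PP_i=2\delta_{ij}\I$. Left multiplication by $\e_1,\dots,\e_d$ on $\Cl$ is one choice. For $d=3,5,9$ there is a choice with $k=2d-2$. To obtain it, let $\mathbb A$ be the complex numbers, quaternions or octonions, and let $(b,s)\in\mathbb A\times\RR=\RR^d$ act on $\mathbb A^2$ by $(x,x')\mapsto(sx+bx',\,\bar bx-sx')$.

Choose an orthonormal basis of $\RR^k$ whose last vector $\bm\nu$ satisfies $\PP_d\bm\nu=\bm\nu$. Define
\[
Q_i(\uu)=\uu^\top\PP_i\uu\quad(i<d)\,,\qquad Q_d(\uu)=\Big(\|\uu\|^4-\sum_{i<d}Q_i(\uu)^2\Big)^{1/2}
\]
on the subset of $\RR^k_\uparrow$ where the radicand is positive. Then $\|Q(\uu)\|=\|\uu\|^2$. The vectors $\PP_i\uu$ are orthogonal and have norm $\|\uu\|$, and $\nabla Q_i=2\PP_i\uu$ for $i<d$. Moreover,
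\[
Q_d\,\nabla Q_d=2\|\uu\|^2\Big(\uu-\sum_{i<d}\frac{Q_i}{\|\uu\|^2}\,\PP_i\uu\Big)\,.
\]
The vector in parentheses is the component of $\uu$ orthogonal to $\PP_1\uu,\dots,\PP_{d-1}\uu$, and its norm is $Q_d/\|\uu\|$. So all $d$ gradients are orthogonal and have norm $2\|\uu\|$, which proves \eqref{eq:degree}.

To see that $Q$ is onto, let $\y\in\RR^d_\uparrow$ and $\PP=\sum_{i\le d}y_i\PP_i$. The vector $(\|\y\|\I+\PP)\bm\nu$ has last coordinate $\|\y\|+y_d>0$. Let $\uu$ be its positive multiple with $\|\uu\|^2=\|\y\|$. Since $\PP^2=\|\y\|^2\I$, we have $\PP\uu=\|\y\|\uu$. Hence $\|\y\|\,\uu^\top\PP_i\uu=(\PP\uu)^\top\PP_i\uu=y_i\|\uu\|^2$, and so $Q(\uu)=\y$.

\paragraph{Degree three}
For $m=d=3$, identify $\Cl^0$ with the quaternions and $\RR^3$ with the imaginary quaternions. Write $x=s+\bv$ with $s$ real and $\bv$ imaginary, so that $\uu=(s,\bv,\vv)\in\RR^7$. The network \eqref{eq:net} becomes $Q(\uu)=\frac{3\sqrt3}{2}\,x\vv\bar x$, and $\BB$ is the hypersurface
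\[
\Delta(\uu):=\|x\|^2-2\|\vv\|^2=0\,,\qquad\uu\ne\bm0\,.
\]
We fill an open set with rotated copies of a piece of $\BB$. Consider the rotations
\[
O_\alpha(s,\bv,\vv)=(s,\ \bv\cos\alpha+\vv\sin\alpha,\ \vv\cos\alpha-\bv\sin\alpha)\,,
\]
whose velocity field is $\bm\xi=(0,\vv,-\bv)$. Since $\bv$ commutes with $x$,
\begin{equation}\label{eq:xi}
\partial_{\bm\xi}(x\vv\bar x)=\vv\vv\bar x-x\bv\bar x+x\vv\bar{\vv}=-\Delta\,\bv\,,\qquad\partial_{\bm\xi}\Delta=6\,\bv^\top\vv\,.
\end{equation}
Let $\BB'$ be the relatively open part of $\BB$ where $\bv^\top\vv>0$, $v_3>0$ and $Q_3>0$. By \eqref{eq:xi}, $\bm\xi$ is transverse to $\BB'$.

For $\uu\in\BB'$, the function $\alpha\mapsto\Delta(O_\alpha\uu)$ is a linear combination of $1$, $\cos2\alpha$ and $\sin2\alpha$. It vanishes with positive derivative at $\alpha=0$, so it does so only at multiples of $\pi$. Since $O_\pi$ changes the sign of $v_3$, we have $O_\alpha\uu\in\BB'$ only for $\alpha\in2\pi\mathbb Z$. Thus $(\alpha,\uu)\mapsto O_\alpha\uu$ is a diffeomorphism from $(\RR/2\pi\mathbb Z)\times\BB'$ onto an open subset of $\RR^7$. On this set, define
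\[
\widehat Q(O_\alpha\uu)=Q(\uu)\,,\qquad\uu\in\BB'.
\]
At points of $\BB'$, the differentials of $\widehat Q$ and $Q$ agree on the tangent space of $\BB'$. Both vanish on $\bm\xi$, the first by construction and the second by \eqref{eq:xi}. So the differentials are equal there, and $\widehat Q$ satisfies \eqref{eq:degree} on $\BB'$ by Proposition~\ref{prop:net}. As the maps $O_\alpha$ are orthogonal, $\widehat Q$ satisfies \eqref{eq:degree} on its whole domain.

Finally, for $v_3>0$ the point $(0,\sqrt2\,\vv,\vv)$ lies in $\BB'$ and is mapped to $3\sqrt3\,\|\vv\|^2\vv$. Hence the restriction of $\widehat Q$ to the part of its domain in $\RR^7_\uparrow$ is a $3$-map onto $\RR^3_\uparrow$. \qed

\end{document}
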